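# Gaussian Surrogates of Quantized Feedback Loops over Exponential Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare a deterministic quantized neural feedback loop with the surrogate that replaces its rounding error by independent Gaussian noise. Under an incoherence condition on the residual features, and with output weights drawn once and then frozen, we prove that the loop inherits the surrogate's bounds on rare unsafe events and on the onset of limit cycles. Polynomial width suffices for exponentially long horizons, and the exponents are optimal. We verify the condition for trained features rounded in a redundant frame and for a deep binary perceptron. The latter, with an $n$-bit state and polynomial size, visits at least $2^{(1/2-\varepsilon)n}$ states before it repeats.

## 1. Introduction

A low-bit network in a digital feedback loop is a deterministic finite-state machine. It is usually analyzed through a different object, a Markov chain in which rounding errors are independent noise. Salishev, Makarov and Granichin (2026) derive a Gaussian envelope for one layer under this noise model and propose the smoothed network for Lyapunov analysis. They name three limitations: actual residuals are deterministic, independence in deeper layers depends on latent geometry, and the closed-loop probability of a bad event is not analyzed.

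These limitations matter most on long horizons. The surrogate may certify safety for exponentially many steps, but it receives new randomness at each of them. The real loop receives none and must eventually enter a limit cycle. We ask whether it nevertheless stays safe, and avoids repetition, for as long as the surrogate predicts.

Earlier justifications of the noise model do not reach such horizons. The classical conditions require random inputs or dither (Schuchman, 1964; Sripad and Snyder, 1977). Vladimirov (2015) proves independence of round-off errors in generic linear systems, with frequencies taken over an infinite lattice of initial states. Mean-field theorems for random networks typically fix the horizon before the width grows (Moynot and Samuelides, 2002; see Touboul, 2026). Gaussian conditioning (Bolthausen, 2014) uses up one direction of the weights per step, so it ends when time reaches the width.

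Exponentially long orbits of random threshold networks are predicted by simulations and annealed calculations (Gutfreund et al., 1988; Bastolla and Parisi, 1997; Hwang et al., 2019), in analogy with random maps (Derrida and Flyvbjerg, 1987). Long cycles have been proved for designed networks (e.g., Kumar et al., 2026). We know of no earlier exponential lower bound for a polynomial-size threshold network with independent random weights.

Our proof borrows two ideas from pseudorandomness. A machine with few states can reuse a random source, given a small fresh seed (Nisan and Zuckerman, 1996); we implement this with high moments, as in Bellare and Rompel (1994). Chen et al. (2022) control long orbits of a specially built hash function whose levels are consulted with geometrically decreasing frequency. We show that a quantizer creates such a hierarchy unaided: fine scales of the weights matter only near a threshold, and these rare decisions seed the coarser scales. A decision may change just one bit, so the main difficulty is to show that the alternative trajectories separate.

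Our contributions are the following.

- We bound the probability that the deterministic loop leaves a safe set or repeats a state by time $T$. The bound matches the surrogate's union bound up to a factor $T^\varepsilon\,\mathrm{poly}(n)$ and an additive $1/n$ (Theorem 4).
- We transfer stochastic Lyapunov certificates to the loop and show that its errors have Gaussian statistics in every window before failure (Corollaries 7 and 8).
- We verify incoherence for two architectures. For a deep binary perceptron we obtain the random-map lower bound on the orbit length (Theorems 9 and 10).

## 2. Model

Let $\mathcal X$ be a finite state set and $\mathcal S\subset\mathcal X$ a safe set. The network output is
$$f(x)=g(x)+Ae(x)\in\mathbb R^p .$$
The nominal network $g$ and the *residual features* $e(x)\in\mathbb R^m\setminus\{0\}$ are arbitrary and deterministic. The $p\times m$ matrix $A$ has independent $\mathcal N(0,1)$ entries and is drawn once.

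A quantizer $Q$ compares each coordinate with finitely many thresholds and returns the resulting cell. For an arbitrary update map $F$, the *loop* is
$$x_{t+1}=F(x_t,c_t),\qquad c_t=Q(f(x_t)). \tag{1}$$
Its *Gaussian surrogate*, with law $\mathbb P^*$, uses instead
$$c_t=Q\big(g(x_t)+|e(x_t)|\,\xi_t\big),\qquad \xi_t\sim\mathcal N(0,I_p)\ \text{independent}.$$

**Definition 1.** The residual features are *$\delta$-incoherent* if $|\langle e(x),e(y)\rangle|\le\delta|e(x)||e(y)|$ for all distinct $x,y\in\mathcal S$.

Let the integer $n$ bound $\log_2|\mathcal X|$, $p$, and the total number of thresholds.

**Definition 2.** Let $1\le\tau\le n$ and $\rho\le1-1/n$. The loop is *$(\rho,\tau)$-dispersive* if:

1. the state stores the last $\tau$ outputs, that is, $c_0,\dots,c_{\tau-1}$ can always be read from $x_\tau$;
2. at each $x\in\mathcal S$, no cell has surrogate probability above $\rho$.

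For example, a recurrent layer of $p$ unsaturated channels, each with noise standard deviation at least one quantization step, has $\tau=1$ and $\rho\le2^{-p}$. A scalar actuator with a delay line has large $\tau$.

The *failure time* $\vartheta$ is the first $t$ with $x_t\notin\mathcal S$ or $x_t\in\{x_0,\dots,x_{t-1}\}$. The surrogate's collision and exit rates are
$$\alpha=\max\{\rho^\tau,2^{-n}\},\qquad \beta=\max_x\mathbb P^*_x(x_0,\dots,x_{n-1}\in\mathcal S,\ x_n\notin\mathcal S).$$

**Lemma 3 (Few queries).** Assume $\delta$-incoherence with $\delta\le(4n^4R^2)^{-1}$. Let $G$ be distributed as $A$, put $\zeta(x)=Ge(x)/|e(x)|$, and let $\mathcal B$ be the event that $|\zeta(x)|_\infty\le n$ for all $x\in\mathcal S$. If a randomized procedure reads $\zeta$ at no more than $R$ adaptively chosen safe states, then
$$\mathbb P(\text{it accepts},\ \mathcal B)\le(1+1/n)\,\mathbb P_{\rm ind}(\text{it accepts}),$$
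where under $\mathbb P_{\rm ind}$ the vectors $\zeta(x)$ are independent standard Gaussians. Moreover, $\mathbb P(\mathcal B^c)\le2n2^ne^{-n^2/2}$.

*Proof.* Fix the procedure's own randomness. A sequence of answers determines the states queried, and its density is the joint Gaussian density of $\zeta$ at those states. Their correlation matrix satisfies $\|\Sigma-I\|\le R\delta$. For one row $z$ of answers with $|z|_\infty\le n$, the logarithm of the density ratio is
$$-\tfrac12\log\det\Sigma+\tfrac12z^\top(I-\Sigma^{-1})z\le R^2\delta(1+n^2).$$
The sum over at most $n$ rows is at most $1/(2n)$. The last claim is a union bound. ∎

The lemma covers polynomially many steps. We apply it at many scales of the same matrix.

## 3. Main Result

**Theorem 4.** For every $\varepsilon>0$ there is $C$ with the following property. Let $n\ge C$, let the residual features be $n^{-C}$-incoherent, and let the loop be $(\rho,\tau)$-dispersive. Then, for every fixed $x_0$ and every $T\ge1$,
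$$\mathbb P(\vartheta\le T)\le3\,\mathbb P^*_{x_0}(\vartheta\le n^8)+n^C\big(T^{1+\varepsilon}\beta+T^{2+\varepsilon}\alpha\big)+\frac1n. \tag{2}$$
The probability on the left refers only to the single draw of $A$.

*Proof.* Throughout, $n$ is large. Put
$$\Gamma=n^a,\quad s=n^6,\quad M=n^8,\quad L=\Gamma/n^3,\quad \Lambda=n^7\Gamma,\quad R=7nM\Lambda .$$
Choose the integer $a\ge20$, depending only on $\varepsilon$, so that
$$4R\le L^{1+\varepsilon},\qquad 9R^2\le L^{2+\varepsilon}. \tag{3}$$
Take $C$ large enough for Lemma 3 to apply with this $R$. We may assume $x_0\in\mathcal S$ and $T\le2^{n/2}$, since otherwise (2) is trivial. Let $\kappa$ be the least integer with $L^{\kappa-1}\ge T$. Then $1\le\kappa\le n$ and $L^\kappa\le L^2T$.

**Step 1. A hierarchy of loops.** Put $\eta_k=\Gamma^{-k}$ and $\gamma=\sqrt{1-\Gamma^{-2}}$. Realize
$$A=\gamma\sum_{k\ge0}\eta_kG_k$$
with independent standard Gaussian matrices $G_k$. Let $\zeta_k(x)=G_ke(x)/|e(x)|$ and $\mathcal F_k=\sigma(G_0,\dots,G_{k-1})$. Let $\mathcal B_k$ be the event of Lemma 3 for $G_k$.

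Write $Q_x(z)=Q(g(x)+|e(x)|z)$. Let $d_x(z)$ be the least distance between a coordinate of $z$ and a threshold of $Q_x$ in that coordinate. Given vectors $\zeta_0,\zeta_1,\dots$, set $z_k=\gamma\sum_{j<k}\eta_j\zeta_j$. Their *depth* at $x$ is the least $k\ge1$ with $d_x(z_k)>n\eta_k$, and their *output* is $Q_x(z_k)$ for that $k$.

At each visit to $x\in\mathcal S$, the *level-$k$ loop* computes its output from $\zeta_0(x),\dots,\zeta_{k-1}(x)$ and freshly drawn standard Gaussians $\zeta_k,\zeta_{k+1},\dots$. The depth is almost surely finite.

Call $x\in\mathcal S$ a *$k$-site* if the depth exceeds $k$. This is decided by $\mathcal F_k$, and every safe state is a $0$-site. Off the $k$-sites the output is determined by $\mathcal F_k$. At a $k$-site it equals $Q_x(z_k+\eta_k\xi)$ for a standard Gaussian $\xi$, except with probability at most $2ne^{-n^2/2}$. Indeed, the remainder of the series after the depth is an independent Gaussian.

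Observing the level-$k$ loop only at $k$-sites gives a Markov chain, the *$k$-chain*. A step records an output and the next site. It is *fatal* if the loop first leaves $\mathcal S$ or never reaches another site. Inserting the intermediate $k$-sites turns a path of the $(k+1)$-chain into a path of the $k$-chain, called its *expansion*.

Call a $k$-site *balanced* if $1-\Phi(d_x(z_k)/\eta_k)\ge n^{-2}$, where $\Phi$ is the normal distribution function. At such a site two independent outputs differ with probability at least $n^{-2}$. Every $0$-site is balanced, because $\rho\le1-1/n$ and there are at most $n$ thresholds.

**Step 2. Admissible paths.** We define two properties by induction on $k$. A path of the $k$-chain is *regular* if:

- **(R1)** no step is fatal, and sites at most $M$ steps apart are distinct;
- **(R2)** any $s$ consecutive sites include at least $n^3$ balanced ones;
- **(R3)** for $k\ge1$, the expansion is admissible, each step expands to at most $\Lambda$ steps, and any $s$ consecutive steps expand to at least $Ls$ steps.

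Let $\omega$ be a path of $s$ steps and let $j\ge k$. A *$j$-fork* extends $\omega$ along two branches. In the first step the two fresh sequences agree at indices below $j$ and are independent from index $j$ on. All later steps use independent randomness.

The fork is a *bubble* if its first two outputs differ and the branches give regular extensions of $\omega$ ending at the same site, each with between $1$ and $M$ added steps. Let $b^j(\omega)$ be the probability of a bubble given $\mathcal F_k$.

A path is *admissible* if it is regular and, for $k\ge1$, each of its subpaths $\omega$ of $s$ steps satisfies $b^k(\omega)\le R^{-4}$.

Both properties are decided by $\mathcal F_k$. Each holds for a path exactly when it holds for all subpaths of at most $M$ steps. By (R3), $s$ steps of a regular path take at least $L^ks$ steps of the loop.

**Step 3. Thinning.** Say that a visit of the $k$-chain is *promoted* if its fresh $\zeta_k$ makes the state a $(k+1)$-site. Given the past, this happens with probability at most $n^2/\Gamma$.

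The nearest threshold lies within $n\eta_k$ of $z_k$ and is the most likely to cause promotion. The Gaussian density varies by a factor $1+o(1)$ over the corresponding interval. Hence a balanced site is promoted with probability at least $1/(n\Gamma)$. For the same reason, a promoted site is balanced at level $k+1$ with conditional probability at least $1/(2n^2)$.

A *thinning failure* is one of the following:

- $\Lambda$ consecutive sites that form an admissible path and contain no promotion;
- more than $s$ promotions among $Ls$ consecutive sites;
- $s$ consecutive promotions of which fewer than $n^3$ are balanced at level $k+1$.

For a given starting time, the probabilities are at most $e^{-n^3}$, $(e/n)^s$ and $e^{-n^4/16}$, respectively. The last is Chernoff's bound. Therefore
$$\mathbb P(\text{a thinning failure starts at one of $R$ given times})\le2^{-n}. \tag{4}$$

**Step 4. Escape from a small set.** Fix $\mathcal F_{k+1}$ and any set $Y$ of at most $R$ $k$-sites. The *head* of a path of the $(k+1)$-chain consists of its first $3ns$ steps. The path is *clear of $Y$* if the expansion of its head contains $M+1$ consecutive sites outside $Y$. We claim that, from every starting site,
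$$\mathbb P(\text{the head is admissible and the path is not clear of }Y)\le4^{-n}. \tag{5}$$

Take an admissible past of at least $s$ steps and two independent continuations of $t$ steps, where $s\le t\le2s$. Suppose both resulting paths are admissible and end at the same site. Either all their outputs agree, or their first disagreement starts a bubble. By (R2) and admissibility, this has probability at most
$$(1-n^{-2})^{n^3}+2sR^{-4}\le3sR^{-4}.$$
So one continuation is admissible and ends at a prescribed site with probability at most $\sqrt{3s}\,R^{-2}$.

For a $k$-site $y$, let $y^+$ be the first $(k+1)$-site reached from $y$, if one exists, with $y^+=y$ when $y$ is itself one. This involves no fresh randomness. The probability that the continuation remains admissible and meets $Y^+$ at some $t\in[s,2s]$ is at most $(s+1)\sqrt{3s}/R\le1/4$.

If it does not meet $Y^+$, the expansion between times $s$ and $2s$ avoids $Y$ and has at least $Ls\ge M$ steps. The head has room for $n$ successive trials of this kind, which proves (5).

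We also note that the expansion of a regular path of $M$ steps has no repeated site. Equal sites have the same $y^+$, so by (R1) they lie in one deterministic stretch. That stretch would then cycle without reaching a $(k+1)$-site.

**Step 5. The induction hypothesis.** Define
$$q_0=2M^2\alpha,\quad u_0=\beta+3M\alpha,\qquad q_{k+1}=9R^2q_k,\quad u_{k+1}=4Ru_k+2R^4q_{k+1}.$$
Let $X_0,X_1,\dots$ be the $k$-chain. Write $\mathrm{Adm}_t$ for the event that its first $t$ steps are admissible, and $\omega$ for the last $s$ of its first $M$ steps. Let $I_k\in\mathcal F_k$ be the event that, for all $k$-sites $x,y$ and all $k\le j\le\kappa$,
$$\mathbb P_x(\mathrm{Adm}_M,\ X_M=y)\le q_k, \tag{6a}$$
$$\mathbb E_x\big[\mathbf 1_{\mathrm{Adm}_M}\,b^j(\omega)\big]\le q_k, \tag{6b}$$
$$\mathbb P_x(\mathrm{Adm}_M\setminus\mathrm{Adm}_{M+1})\le u_k. \tag{6c}$$

We check $I_0$. A step of the $0$-chain is within $2ne^{-n^2/2}$ of a surrogate step in total variation. So $\tau$ successive outputs at safe states take values prescribed by their past with probability at most $2\alpha$. This gives (6a).

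The same bound applies to $X_{M+1}=X_t$. If $t<\tau$, condition on $X_t$. Otherwise each of the last $\tau$ outputs must repeat an earlier one. Summing over $t$ and adding the exit probability gives (6c).

For (6b), fix branch lengths $i\le i'$. The last $\tau$ outputs before the two endpoints must agree.

- If $i=i'\le\tau$, this is impossible, because the first outputs differ.
- If $i=i'>\tau$, reveal one branch first.
- If $i<i'$, reveal the outputs in time order. Each of the last $\tau$ outputs of the longer path must repeat a strictly earlier one.

Each pair $(i,i')$ thus contributes at most $2\alpha$, and $I_0$ holds.

**Step 6. Freezing one scale.** Fix $k<\kappa$ and condition on $\mathcal F_k$, assuming $I_k$. We show that $I_{k+1}$ fails with probability at most $2^{-n}$.

We use three kinds of tests. Each runs the $(k+1)$-chain from $x$ for $M$ steps, forming a *trunk*. The trunk must be regular and its head admissible. In addition:

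- test (a) requires the trunk to end at $y$;
- test (b) requires a $j$-fork of its last $s$ steps to be a bubble, where $k<j\le\kappa$;
- test (c) requires one more step to make the path irregular.

Fix a test. Let $Z$ be its success probability given $\mathcal F_{k+1}$, with $Z=0$ if $x$ is not a $(k+1)$-site.

The *local version* of the test replaces admissibility of the head by the requirement that the trunk be clear of a given set $Y$. It can be performed by walking along the expansions, reading $\zeta_k$ at each site, and stopping each path once it is irregular. All other information it needs belongs to $\mathcal F_k$. It reads at most $3M\Lambda+1$ values.

Run the local version $2n$ times with the same $G_k$ and independent fresh noise. In each run, let $Y$ consist of all sites read in earlier runs, together with $y$ for test (a). At most $R$ sites are involved altogether. By (5), given $G_k$ and the earlier runs, each run succeeds with probability at least $Z-4^{-n}$. Lemma 3 gives
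$$\mathbb E\big[(Z-4^{-n})_+^{2n};\ \mathcal B_k\big]\le2\,\mathbb P_{\rm ind}(\text{all runs succeed}). \tag{7}$$

We now bound the success probability of one run under $\mathbb P_{\rm ind}$, given the earlier runs. Let $V_0,V_1,\dots$ be the expansion of the trunk, continued along the extra step or along one branch considered alone. Call time $t$ *new* if $V_t\notin Y\cup\{V_0,\dots,V_{t-1}\}$. A step made at a new time uses an unread value of $\zeta_k$. It therefore has the law of a step of the $k$-chain, whatever the past.

A *hit* occurs at $t$ if the times $t-M,\dots,t-1$ are new, the path $V_{t-M},\dots,V_t$ is admissible, and $t$ is not new. By (R1), $V_t$ then belongs to a set of at most $R$ sites known at time $t-M$. By (6a), a hit at $t$ has probability at most $Rq_k$. There are at most $4M\Lambda\le R$ times to consider, counting both branches, so
$$\mathbb P_{\rm ind}(\text{some hit})\le R^2q_k. \tag{8}$$

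Suppose the run succeeds without a hit. The expanded trunk has no repeated site, so its head contains $M+1$ consecutive new times. All later times are then new for as long as the expansion stays admissible.

*Test (a).* This is impossible, since the trunk ends at $y\in Y$.

*Test (b).* The last $s$ steps of the trunk expand to at least $M$ steps. Hence the expanded trunk followed by either expanded branch is admissible up to the meeting of the branches.

Choose a meeting at $i,i'\ge1$ steps of the $k$-chain after the fork, with $i+i'$ minimal. Then all steps before this meeting, from $M$ steps before the fork onward, start at distinct unread sites. The two branches share the value of $\zeta_k$ at the fork, so it is a $j$-fork of the $k$-chain.

- If $i,i'\le M$, apply (6b) for each fork time and each pair $(i,i')$. The total is at most $M^3\Lambda q_k$.
- If one branch has more than $M$ steps, fix $(i,i')$ and reveal everything except its last $M$ steps. These must end at a prescribed site, so (6a) applies. The total is at most $(M\Lambda)^2q_k$.

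The two totals sum to at most $R^2q_k$.

*Test (c).* If the expansion becomes inadmissible, the preceding $M+1$ times are new. By (6c), this has probability at most $Ru_k$. Otherwise a violation of (R1) by a repeated site would be a hit. Every remaining violation of regularity yields a thinning failure at new times, which has probability at most $2^{-n}\le R^2q_k$ by (4).

Together with (8), a run succeeds with conditional probability at most $w$, where
$$w=2R^2q_k\ \text{ for (a) and (b)},\qquad w=2R^2q_k+Ru_k\ \text{ for (c)}.$$
So the right side of (7) is at most $2w^{2n}$, and Markov's inequality gives
$$\mathbb P(Z>4w+4^{-n},\ \mathcal B_k)\le2\cdot16^{-n}.$$
There are at most $2\cdot4^n$ tests. Except with probability $2^{-n}$, all tests (a) and (b) therefore have $Z\le q_{k+1}$, and all tests (c) have $Z\le q_{k+1}+4Ru_k$. This gives (6a) and (6b) at level $k+1$.

For (6c) one case remains: the extended path is regular, but its last $s$ steps have $b^{k+1}>R^{-4}$. Deleting the first step leaves a regular trunk with an admissible head. Test (b) and Markov's inequality bound this case by $R^4q_{k+1}$. Thus $I_{k+1}$ holds, and by induction
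$$\mathbb P(I_k^c)\le k2^{-n},\qquad k\le\kappa. \tag{9}$$

**Step 7. The orbit of $x_0$.** Let $\mathcal A_k$ be the event that the level-$k$ loop from $x_0$ reaches a $k$-site without leaving $\mathcal S$, and that the next $M$ steps of the $k$-chain are admissible. For $k\ge1$, require also that the first $k$-site is reached after time $L^{k-1}$. Put $v_k=\mathbb P(\mathcal A_k^c)$. Then
$$v_0\le\mathbb P^*_{x_0}(\vartheta\le M)+2^{-n}.$$

The loops of levels $k$ and $k+1$ agree until the first $k$-site $V_0$. Condition on $\mathcal F_k$, assuming that $V_0$ is reached and $I_k$ holds. Follow the level-$(k+1)$ loop through its $k$-sites $V_0,V_1,\dots$ up to the $(M+1)$-st promotion. Stop earlier at any of four mishaps: loss of admissibility, a repeated site, a promotion among $V_0,\dots,V_M$, or a thinning failure.

At most $R$ values are read. Under $\mathbb P_{\rm ind}$ the walk is the $k$-chain until its first repetition. By (4), (6a) and (6c), a mishap has probability at most
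$$\mathbb P(\mathcal A_k^c\mid\mathcal F_k)+Ru_k+R^2q_k+(M+1)n^2/\Gamma+2^{-n}.$$

Without a mishap, the first $M$ steps of the $(k+1)$-chain are regular and begin after time $L^k$. They are admissible unless one of at most $M$ subpaths has $b^{k+1}>R^{-4}$.

Fix such a subpath and attach a $(k+1)$-fork at its end. The analysis of test (b), with $Y=\emptyset$, bounds the $\mathbb P_{\rm ind}$-probability of no earlier mishap and a bubble by $2R^2q_k$. Markov's inequality costs a factor $R^4$. Lemma 3 and (9) now give
$$v_{k+1}\le(1+1/n)\big(v_k+Ru_k+3MR^6q_k+n^{-9}\big).$$
Since $\kappa\le n$,
$$v_\kappa\le3v_0+3n\big(Ru_\kappa+3MR^6q_\kappa+n^{-9}\big). \tag{10}$$
The recursions of Step 5 give $q_k=(9R^2)^kq_0$ and $u_k\le(4R)^ku_0+4R^4q_k$. By (3),
$$q_\kappa\le(L^2T)^{2+\varepsilon}q_0,\qquad u_\kappa\le(L^2T)^{1+\varepsilon}u_0+4R^4q_\kappa. \tag{11}$$

Finally, let $z_k(x)=\gamma\sum_{j<k}\eta_j\zeta_j(x)$. Except with probability $2n^22^ne^{-n^2/8}$,
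$$\big|Ae(x)/|e(x)|-z_k(x)\big|_\infty\le n\eta_k/2\qquad(x\in\mathcal S,\ 1\le k\le\kappa). \tag{12}$$
On this event the true loop (1) agrees with the level-$\kappa$ loop off the $\kappa$-sites. If $\mathcal A_\kappa$ also holds, the true orbit stays in $\mathcal S$ until its first $\kappa$-site, which it reaches after time $L^{\kappa-1}\ge T$. It cannot repeat before then, since a periodic orbit would never reach that site. Hence $\vartheta>T$, and (10) and (11) yield (2) after enlarging $C$. ∎

**Remark 5.** The exponents $1$ and $2$ in (2) cannot be lowered. With orthonormal features, the loop $x\mapsto\operatorname{sign}(Ae(x))$ on $\{\pm1\}^n$ is a uniformly random map. Its failure time is of order $\min\{1/\beta,2^{n/2}\}$.

**Remark 6.** Finite precision suffices. By (12), every state visited before the first $\kappa$-site has normalized margin at least $n\eta_\kappa/2$. Changing each entry of $A$ by at most $\eta_\kappa/\sqrt m$ leaves this part of the orbit unchanged. So $(1+\varepsilon)\log_2T+O(\log nm)$ fractional bits per entry are enough.

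**Corollary 7 (Lyapunov certificates).** Assume the hypotheses of Theorem 4 with $\tau=1$ and $\mathcal S=\{V\le H\}$, where $V\ge0$. Suppose that for some $\lambda\in(0,1)$ with $\lambda^nH\le1$,
$$\mathbb E^*_xV(x_1)\le\lambda V(x)+1-\lambda\qquad(x\in\mathcal S).$$
If $V(x_0)\le1$, then, with a larger $C$, the deterministic loop satisfies
$$\mathbb P\Big(\max_{t\le T}V(x_t)>H\Big)\le n^C\big(T^{1+\varepsilon}/H+T^{2+\varepsilon}\alpha\big)+1/n.$$

*Proof.* Iterating the drift condition gives
$$\mathbb E^*_x[V(x_t);\ x_0,\dots,x_{t-1}\in\mathcal S]\le\lambda^tV(x)+1.$$
Hence $\beta\le2/H$, and from $x_0$ a first exit at any given time has probability at most $2/H$. A repetition at time $t$ before exit has probability at most $t\rho$. Substitute in (2). ∎

**Corollary 8 (Gaussian windows).** Assume the hypotheses of Theorem 4 and let $N\le n^{10}$. For each $x$, let $E_x\subset(\mathbb R^p)^N$ have standard Gaussian measure at most $8^{-n}$. With probability at least $1-2^{-n}$, for every $t\le\vartheta-N$,
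$$\Big(\frac{f(x_{t+i})-g(x_{t+i})}{|e(x_{t+i})|}\Big)_{0\le i<N}\notin E_{x_t}.$$

*Proof.* Apply Lemma 3 to the procedure that follows (1) from $x$ and accepts if it sees $N$ distinct safe states whose errors lie in $E_x$. Then sum over $x$. ∎

## 4. Examples

### 4.1 Trained features rounded in a redundant frame

Let $\varphi:\mathcal X\to\mathbb R^d$, with $d\le n$, be the last hidden layer of any trained network, and let $A_0$ be its readout. Let $U$ be an $m\times d$ standard Gaussian matrix, and let $\theta$ have independent entries uniform on $[0,\Delta]$. Both are drawn once, independently of each other and of $A$. With $Q_\Delta$ denoting rounding to $\Delta\mathbb Z^m$, put
$$h(x)=Q_\Delta(U\varphi(x)+\theta)-\theta=U\varphi(x)+r(x).$$

Let $U^+$ be the pseudoinverse of $U$, let $\Pi=I-UU^+$, and for $\sigma>0$ set
$$f(x)=\big(A_0U^++\sigma m^{-1/2}A\Pi\big)h(x).$$
Gradient training on the unrounded features $U\varphi$ leaves the second term at its Gaussian initialization. In our notation, $g=A_0U^+h$ and $e=\sigma m^{-1/2}\Pi r$.

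**Theorem 9.** Let $m\ge n^3$, and suppose that $|\varphi(x)-\varphi(y)|\ge\Delta\sqrt{\log m}$ for distinct $x,y\in\mathcal S$. With probability $1-o(1)$ over $U$ and $\theta$, uniformly on $\mathcal S$,
$$\langle e(x),e(y)\rangle=\sigma^2\Delta^2\Big(\frac{\mathbf 1_{x=y}}{12}+O\big(\sqrt{n/m}\big)\Big),\qquad |g(x)-A_0\varphi(x)|\le\frac{4\|A_0\|\Delta n}{\sqrt m}.$$
In particular, the incoherence hypothesis of Theorem 4 holds at polynomial width.

*Proof.* For fixed $x$, the entries of $r(x)$ are independent, uniform on $[-\Delta/2,\Delta/2]$, and independent of $U$. The classical Fourier expansion of the rounding error gives
$$\mathbb E\,r_j(x)r_j(y)=\frac{\Delta^2}{2\pi^2}\sum_{l\ge1}l^{-2}\exp\Big(-\frac{2\pi^2l^2|\varphi(x)-\varphi(y)|^2}{\Delta^2}\Big).$$
This equals $\Delta^2/12$ for $x=y$ and is at most $\Delta^2/m$ otherwise. By Hoeffding's inequality, $\langle r(x),r(y)\rangle/m$ is within $\Delta^2\sqrt{n/m}$ of its mean except with probability $2e^{-8n}$.

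The same inequality, applied along an orthonormal basis of the range of $U$, gives $|(I-\Pi)r(x)|\le2\Delta n$ except with probability $2ne^{-8n}$. Take a union bound over states, and use the standard estimate $\|U^+\|\le2/\sqrt m$. ∎

### 4.2 Deep binary perceptron

For $x\in\{\pm1\}^n$, let $h^0(x)$ be $x$ followed by one or two entries $+1$, so that its length is odd. Put $h^l=\operatorname{sign}(W_lh^{l-1})$ for $1\le l\le D$. Each $W_l$ has an odd number $m$ of rows, and all their entries are independent uniform signs. With a standard Gaussian $n\times m$ matrix $A$, close the loop by
$$x_{t+1}=\operatorname{sign}\big(Ah^D(x_t)\big). \tag{13}$$

**Theorem 10.** For every $\varepsilon\in(0,1/2)$ there is $C$ with the following property. If $n\ge C$, $m\ge n^C$ and $C\log n\le D\le n$, then the orbit of any fixed $x_0$ under (13) contains at least $2^{(1/2-\varepsilon)n}$ distinct states with probability at least $1-2/n$.

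*Proof.* We show that depth makes the features incoherent. The underlying arcsine recursion is well known (see Blumenfeld et al., 2019).

Take two vectors in a layer of odd width $w$, with normalized inner product $r\in(-1,1)$. By oddness we may assume $r\ge0$. They differ in $j=w(1-r)/2$ places. A unit of the next layer receives $S+S'$ and $S-S'$, where $S$ and $S'$ are independent sums of $w-j$ and $j$ signs. Its two outputs differ with probability $P=\mathbb P(|S'|>|S|)$.

The Paley–Zygmund inequality gives $|S'|\ge\sqrt j/2$ with probability at least $3/16$. The sums have opposite parities, so $S$ has $|S'|$ possible values in $(-|S'|,|S'|)$. Each possible value within $\sqrt w$ of zero has probability at least $c/\sqrt w$. Also, $|S|\ge2\sqrt w>|S'|$ with probability at least $c$. For an absolute constant $c>0$, therefore,
$$c\sqrt{1-|r|}\le P\le1-c.$$

Put $\eta=\sqrt{8n/m}$. By Hoeffding's inequality, the next inner product is within $\eta$ of $1-2P$ for all pairs of states and all layers, except with probability $2n4^ne^{-4n}$.

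The padding gives $1-|r_0|\ge1/n$ for distinct states. Hence $1-|r_{l+1}|\ge c\sqrt{1-|r_l|}$, and $1-|r_l|\ge c^2/2$ after $O(\log\log n)$ layers. From then on, the Berry–Esseen theorem for $S$ and $S'$ gives
$$|r_{l+1}|\le\tfrac2\pi\arcsin|r_l|+O(\eta)\le(1-c')|r_l|+O(\eta),$$
with an absolute $c'>0$, by strict convexity of the arcsine. For large $C$, the features $e=h^D$ thus have the incoherence required in Theorem 4.

Condition on the $W_l$. Apply that theorem with $g=0$, $\mathcal S=\mathcal X$, $\beta=0$, $\tau=1$ and $\rho=2^{-n}$. For $T=2^{(1/2-\varepsilon)n}$ we have $T^{2+\varepsilon}\alpha\le2^{-\varepsilon n}$, while $\mathbb P^*(\vartheta\le n^8)\le n^{16}2^{-n}$. ∎

**Remark 11.** Step 6 needs each weight row to answer many more queries than the state has bits. The proof therefore does not cover the square one-layer network $x\mapsto\operatorname{sign}(Wx)$ of Gutfreund et al. (1988). We also prove only a lower bound on the orbit length in (13).

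## 5. Conclusion

For a dispersive loop with incoherent residual features, one Gaussian draw of the output weights can replace the surrogate's fresh noise. The deterministic loop then inherits rare-event safety bounds almost up to the birthday time, with polynomial width and a precision logarithmic in the horizon. The randomness it needs comes from ever finer scales of the weights, which the quantizer reads at rare near-threshold states.

The required polynomial width is large, and the result is asymptotic. Natural next steps are to allow correlated features at nearby states and to treat widths comparable to the number of state bits.

## Declaration of generative AI

This paper was written by an AI system.
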